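# Long-Memory Reinforcement in Linear Models: Densities and the Critical Exponent 1/2 at Typical Learning Rates

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Work on linear models for learning usually fixes a schedule of reinforcement and then computes a few moments. Estes and Suppes [5] observed that the model itself lets reinforcement depend on the past in any manner. They could describe the asymptotic distribution of response probability only through its moments, and for two interacting subjects they could not in general evaluate even the first moments. Here we ask a question suited to the generality of their framework: under which schedules does this distribution have a density?

Let $\theta$ be the learning parameter, and let $h$ be the entropy per trial of the sequence recording whether a given response is reinforced. If $h<-\log(1-\theta)$, the distribution is singular. The difficulty lies in the converse. We consider stationary ergodic experiments in which a trial has finitely many possible records and some response is reinforced on every trial. We construct one set of Hausdorff dimension zero, independent of the schedule, such that the following hold for every $\theta$ outside it.

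(i) The inequality $h>-\log(1-\theta)$ yields a density whenever the schedule has *residual randomness*. Roughly, the reinforcements on some finite stretch of trials must not be determined by all the other trials, and the information about the stretch supplied by trials more than $L$ steps away must be $O((\log\log L)^{-2})$. No mixing or continuity is assumed (Theorem 2.3).

(ii) For schedules whose probabilities are bounded away from zero, the critical rate of forgetting is $n^{-1/2}$, up to logarithms. If events more than $n$ trials old change these probabilities by $O(n^{-1/2}/\log n)$, the entropy criterion holds. For $\theta<1/2$ it fails for some schedule in which the change is $O(n^{-1/2}\log^3n)$ (Theorems 6.1 and 6.2).

(iii) In any finite game in which every combination of reinforcing events always has positive probability, the response probabilities of all the players have a joint density, provided that their learning parameters are small enough and not exceptional (Theorem 7.2).

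For independent reinforcing events the distribution is a Bernoulli convolution. Solomyak [17] proved absolute continuity for almost every admissible parameter in the symmetric case. Shmerkin [15], building on Hochman [7], reduced the exceptions to a set of dimension zero and allowed bias. Rational parameters are treated in [18]. For dependent events, Jordan and Rapaport [9] determined the dimension for all ergodic processes at once (see also [2]), but full dimension does not give a density. A theorem about one fixed process and almost every $\theta$ is also insufficient, since under contingent reinforcement the process changes with $\theta$. Bárány, Simon, Solomyak and Śpiewak [1] overcame this difficulty for Hölder Gibbs measures under a transversality condition. In their application to the simple contingent case, that condition confines $\theta$ to the interval from about $0.33$ to $0.5$.

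We use Shmerkin's idea of combining full dimension with Fourier decay. His argument needs an independent summand, which a schedule of long memory does not supply. Instead we redraw a sparse random set of trials and use the result to improve a dimension estimate repeatedly, until only a few trials need to be redrawn.

The exceptional set is not explicit, and as constructed it contains all algebraic numbers. We do not treat the case $h=-\log(1-\theta)$, and we do not know whether the rate in (i) can be dropped.

## 2. Primitive and Defined Notions

The *record* of a trial belongs to a finite set $\mathcal W$. It includes the reinforcing event and may include anything else. For the present we count trials backward, so that $W_k$ is the record of the $k$th trial before the current one.

DEFINITION 2.1. *A stationary experiment is a stationary ergodic sequence $(W_k)_{k\in\mathbb Z}$ of records, together with functions $\omega_k=\omega(W_k)\in\{0,1\}$ and $Z_k=Z(W_k)$.*

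Here $\omega_k=1$ means that the response under study is reinforced, and $\omega_k=0$ that another one is. The sequence $Z$ is a background on which we may wish to condition; it is constant in the simplest applications. Put $\lambda=1-\theta$, with $0<\theta<1$. The axioms of [5] replace the response probability $p$ by $\lambda p+\theta\omega$ on each trial, so the asymptotic response probability is

$$p=\theta\sum_{k\ge1}\lambda^{k-1}\omega_k .$$

We write $H$ for entropy and $h(\cdot)$ for entropy per trial, and we put

$$h=h(\omega,Z)-h(Z),\qquad \chi=\log(1/\lambda).$$

Fix a length $\ell$ and a function $V$ on $\mathcal W^\ell$, possibly constant. Let $\mathcal N_L$ be the $\sigma$-field generated by the whole sequence $Z$, by $V(W_1,\dots,W_\ell)$, and by the $L$ records on each side of the trials $1,\dots,\ell$. Let

$$\rho(L)=H(W_1,\dots,W_\ell\mid\mathcal N_L),\qquad L\le\infty .$$

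DEFINITION 2.2. *The experiment has residual randomness if, for some $\ell$ and $V$,*

(i) *$(\omega_1,\dots,\omega_\ell)$ is not almost surely determined by $\mathcal N_\infty$;*

(ii) *$\rho(L)-\rho(\infty)=O((\log\log L)^{-2})$.*

This property is unchanged if time is reversed. Our principal result is proved in Section 5.

THEOREM 2.3. *There is a set $\Theta\subset(0,1)$ of Hausdorff dimension zero with the following property. If $\theta\notin\Theta$, then in every stationary experiment with residual randomness and $h>\chi$, the conditional distribution of $p$ given $Z$ is almost surely absolutely continuous.*

If $h(\omega)<\chi$, then $p$ is singular for every $\theta$. Indeed, by the Shannon–McMillan theorem most of its mass is covered by $e^{n(h(\omega)+o(1))}$ intervals of length $\lambda^n$.

Below, $\|x\|$ is the distance from $x$ to the nearest integer, and $C$ denotes constants that may change from line to line.

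## 3. The Exceptional Learning Parameters

We need two arithmetical properties of $\lambda$. Part (a) of the first is Hochman's exponential separation [7]. Part (b) is used only in Section 6.

THEOREM 3.1. *For $\lambda$ outside a set of dimension zero, the following hold for nonzero integer polynomials $F$ of degree at most $n$, where $n\ge1$.*

(a) *If the coefficients have modulus at most $2$, then $|F(\lambda)|\ge e^{-C(\lambda)n}$.*

(b) *If they have modulus at most $n^6$ and $n$ is large, then $|F(\lambda)|\ge\exp(-n\log^3n)$.*

PROOF. Discard the algebraic numbers, and confine $\lambda$ to $[\lambda_0,\lambda_1]\subset(0,1)$. Let $B$ bound the coefficients. Divide $F$ by a power of the variable so that its constant term is nonzero. By Jensen's formula the result has at most $C\log 2B$ zeros in the disc of radius $(1+\lambda_1)/2$. Divide by their Blaschke product and apply Harnack's inequality to the logarithm of the modulus of the quotient. We obtain

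$$|F(\lambda)|\ge\lambda_0^n(s/2)^{C\log 2B},$$

where $s$ is the smaller of $1$ and the distance from $\lambda$ to the zeros of $F$.

If (a) fails, then for every $C_1$ and infinitely many $n$, $\lambda$ is within $e^{-C_1n}$ of one of at most $n5^{n+1}$ points. If (b) fails, then infinitely often it is within $\exp(-n\log^2n/C)$ of one of $\exp(Cn\log n)$ points. Both conditions define sets of dimension zero. Q.E.D.

The second property is a variant of the counting argument of Erdős [4] and Kahane [11]. We need whole segments of good indices, because the experiment decides which trials can usefully be redrawn.

THEOREM 3.2. *For $\lambda$ outside a set of dimension zero there is $\delta>0$ such that, for arbitrarily large $q$ and some $\gamma=\gamma(q)>0$, the following holds. For all large $N$ and all $\tau\in[1,1/\lambda]$, at least $\delta N$ of the segments $\{iq+1,\dots,iq+q\}$, $0\le i<N$, consist entirely of indices $k$ with $\|\tau\lambda^{-k}\|\ge\gamma$.*

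PROOF. Confine $\beta=1/\lambda$ to $[\beta_0,\beta_1]$, with $\beta_0>1$. Suppose the conclusion fails for given $q,\delta,N$. Choose an index $k_i$ in each segment, with $\|\tau\beta^{k_i}\|<\gamma$ whenever possible. Fewer than $\delta N$ segments are exceptions. There are at most $(2q)^N$ choices of the indices and the exceptions.

Let $x_i=\tau\beta^{k_i}$, and let $K_i$ be the nearest integer. Then

$$x_{i+2}=x_{i+1}^{1+t}x_i^{-t},\qquad t=\frac{k_{i+2}-k_{i+1}}{k_{i+1}-k_i}<2q.$$

For $i\ge i_0(q)$ the mean value theorem gives

$$|x_{i+2}-K_{i+1}^{1+t}K_i^{-t}|\le D\max(\|x_i\|,\|x_{i+1}\|),$$

where $D=e^{Cq}$ and $C$ depends only on $\beta_1$. Take $\gamma=1/(4D+4)$. Then $K_i$ and $K_{i+1}$ determine $K_{i+2}$ unless one of the three segments is an exception, and they always leave at most $D+2$ possibilities.

The last two integers determine $\beta$ within $C(q)\beta_0^{-qN}$. Hence the parameters failing for infinitely many $N$ form a set of dimension at most

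$$\frac{\log2q+3\delta\log(D+2)}{q\log\beta_0}.$$

Those failing in this way for all large $q$ form a set of dimension at most $C\delta$. Now intersect over $\delta>0$. Q.E.D.

We let $\Theta$ consist of those $\theta$ for which $\lambda$ is excluded in either theorem, and we assume henceforth that $\theta\notin\Theta$.

We shall also use the following consequence of Shmerkin's theorem on $L^q$ dimensions ([16], Theorem 6.6 and Lemma 1.7). Its separation hypothesis is supplied by Theorem 3.1(a).

THEOREM 3.3 (Shmerkin). *Let $(d_k)_{k\ge1}$ be a concatenation of independent, identically distributed words in $\{-1,0,1\}^m$, no word having probability greater than $\lambda^m$. Then for each $\varepsilon>0$ there is $C$ such that $\sum d_k\lambda^k$ falls in any interval of length $s\le1$ with probability at most $Cs^{1-\varepsilon}$.*

## 4. Redrawing of Trials

In this section and the next, the hypotheses of Theorem 2.3 are in force. Let $\zeta$ be uniform on $[0,1]$ and independent of everything else, and put

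$$X=\zeta+\sum_{k\ge1}\lambda^k\omega_k,\qquad \mathcal B=\sigma(Z,\zeta).$$

It suffices to find a conditional density for $X$ given $\mathcal B$. The variable $\zeta$ serves only to keep $X$ away from the endpoints of cells.

The letter $n$ now denotes a large power of $2$. An *$n$-cell* is a dyadic interval whose length lies in $(\lambda^n/2,\lambda^n]$. The operator $M_n$ replaces a function, or a measure, by its average density on each $n$-cell.

DEFINITION 4.1. *A set is $(n,K)$-thin if it is a union of $n$-cells occupying at most a fraction $e^{-K}$ of every $n/2$-cell. For an event $\Gamma$ depending on the records and a set $R$ of positive integers,*

$$T(n,K,R)=\sup_S P(\Gamma,\ X\in S),$$

*where $S$ ranges over the random $(n,K)$-thin sets determined by $\mathcal B$ and $(W_k)_{k\in R}$.*

Two elementary facts will be used. First, a translate of an $(n,K+2)$-thin set lies in an $(n,K)$-thin set. Second, for any finite measure $\nu$ the set $\{M_n\nu>e^KM_{n/2}\nu\}$ is $(n,K)$-thin.

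Let $\pi_k^L$ be the conditional law of $(W_{k+1},\dots,W_{k+\ell})$ given $\mathcal N_L$ shifted by $k$. By Definition 2.2(i) and martingale convergence, there are words $w,w'$ with different $\omega$-values, and constants $a>0$ and $L_1$, such that the event

$$\pi_k^L(w)\ge a\ \text{ and }\ \pi_k^L(w')\ge a\quad\text{for all }L\ge L_1$$

has positive probability. When it occurs we call $k$ *available*. By Theorem 3.1, the number $d=\sum_{i=1}^{\ell}\lambda^i(\omega(w_i)-\omega(w_i'))$ is not zero.

We claim that there are $c_0,\gamma>0$ such that almost surely, for all large $n$,

$$\#\{k\in[0.34n,3n]:k\text{ available},\ \|\xi d\lambda^k\|\ge\gamma\}\ge c_0n
\quad\text{whenever }\lambda^{-0.4n}\le|\xi|\le\lambda^{-2n}. \tag{4.1}$$

By ergodicity we may choose $q$ in Theorem 3.2 so large that a given run of $\lfloor q/2\rfloor$ indices is entirely unavailable with probability less than $\delta/1000$. Eventually, at most $\delta n/200$ such runs start in $[1,3n]$. Any family of disjoint $q$-segments there then has at most $\delta n/(100q)$ members with no available index. Write $|\xi d|=\tau\lambda^{-s}$, with $s$ an integer, and apply Theorem 3.2 to the indices $s-k$, with $N=\lfloor n/(20q)\rfloor$. This gives 4.1 with $c_0=\delta/(50q)$.

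Fix $\kappa>0$. Let $\Gamma_1$ be an event of probability at least $1-\kappa$ on which 4.1 holds for all $n$ beyond a fixed bound. Put

$$\varepsilon_0=\min(c_0/16,\,1/200),\qquad c=\min(1,\,4a^2\gamma^2c_0).$$

We now describe the redrawing. It has parameters $n,Q,L,u$, subject to

$$L\ge L_1,\qquad 2L+\ell\le\varepsilon_0Q,\qquad Q\le\varepsilon_0n. \tag{4.2}$$

Divide the integers into blocks $(bQ-Q,bQ]$. Independently of the experiment and of each other, give every block $b$ a label $U_b$, uniform on $[0,1]$, and a *core* $\{k_b+1,\dots,k_b+\ell\}$. The position of the core is uniform among those leaving at least $L$ trials of the block on each side.

The *eligible* blocks are either all those contained in $[1,4n]$ or all those contained in $[n/3,4n]$. An eligible block is *active* if $U_b\le u$. Let $R^*$ be the union of the active blocks, and put $\mu=un/Q$.

Replace the records in each active core by an independent draw from $\pi^L_{k_b}$. This preserves $Z$ and the values of $V$. Call the new sequence $\widetilde W$ and the corresponding sum $\widetilde X$. Let $Y$ be $X$ with the terms of the active cores deleted. Let $\mathcal H$ be generated by $\mathcal B$, the labels and positions, the values of $V$ on the active cores, and all records outside those cores.

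Our first theorem says that redrawing averages out any oscillating function, except on sets whose probabilities are again measured by $T$.

THEOREM 4.2. *Let $\Gamma\subset\Gamma_1$, and suppose that the blocks in $[1,4n]$ meeting $R$ have total length at most $\varepsilon_0n$. Let $\psi=\psi[W]$ be a random function determined by $\mathcal B$ and $(W_k)_{k\in R}$, with $|\psi|\le1$, $M_n\psi=\psi$ and $M_{n/2}\psi=0$. Put*

$$\Phi=\mathbf E(\psi[\widetilde W](\widetilde X)\mid\mathcal H).$$

*Then for large $n$ and every $K\ge0$ there is an event $F$ such that*

$$P(\Gamma\cap F)\le\sum_{n'\in\{n/2,\,n,\,2n\}}\mathbf E\,T(n',K,R\cup R^*), \tag{4.3}$$

$$\mathbf E(|\Phi|;\,\Gamma\setminus F)\le Ce^{3K}(e^{-c\mu}+\lambda^{n/10}). \tag{4.4}$$

*The constant $C$ does not depend on $Q,L,u,R$.*

PROOF. Define $\mathcal H_0$ like $\mathcal H$, but retain, among the records outside the active cores, only those in $R\cup R^*$. Then $\Phi=\Psi(Y)$, where $\Psi$ is an $\mathcal H_0$-measurable function, namely an average of translates of the functions $\psi[\widetilde W]$.

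Let $\nu=P(\Gamma,Y\in\cdot\mid\mathcal H_0)$. Let $F$ be the event that $M_{n'}\nu>e^{K+2}M_{n'/2}\nu$ at the point $Y$, for one of the three values of $n'$. Once the labels and positions are fixed, the records in $R^*$ determine $X-Y$. The two facts about thin sets therefore give 4.3.

Because of $\zeta$, the point $\widetilde X$ is within $\lambda^{2n}$ of an endpoint of an $n$-cell with probability $O(\lambda^n)$. Hence $\mathbf E|\Psi(Y)-M_{2n}\Psi(Y)|\le C\lambda^n$. Off the three thin sets we have $M_{2n}\nu\le Ce^{3K}M_{n/4}\nu$, and so

$$\mathbf E(|\Phi|;\Gamma\setminus F)\le C\lambda^n+Ce^{3K}\big[\mathbf E(M_{n/4}(\Psi^2)(Y);\,\Gamma)\big]^{1/2}. \tag{4.5}$$

Call a block *clean* if it lies in $[n/3,4n]$ and misses $R$. Fix $W\in\Gamma$, $\zeta$, and the labels and positions of all the other blocks. The clean cores contribute $O(\lambda^{n/3})$ to either sum. Thus the $n/4$-cell containing $Y$ lies in a fixed interval $I$ of length $4\lambda^{n/4}$.

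By Jensen's inequality we may also fix the redrawn records in the blocks that are not clean. On $I$, the function to be estimated is then $y\mapsto\int f(y+z)\,d\sigma(z)$. Here $\sigma$ is the law of the redrawn contribution of the clean cores, and $f$ is a fixed translate of one of the functions $\psi$, cut off outside the double of $I$. By Plancherel's theorem, the mean of its squared $L^2$ norm is at most

$$\int|\hat f(\xi)|^2\,\mathbf E'|\hat\sigma(\xi)|^2\,d\xi, \tag{4.6}$$

where $\mathbf E'$ averages over the clean labels and positions.

The integral of $f$ over any interval is $O(\lambda^{n/2})$. Convolving $f$ with the uniform density on an interval of length $\lambda^{0.4n}/10$, we see that the frequencies $|\xi|<\lambda^{-0.4n}$ contribute at most $C\lambda^{n/5}|I|$ to 4.6. The total variation of $f$ is at most $C\lambda^{-n}|I|$, so the frequencies $|\xi|>\lambda^{-2n}$ contribute at most $C|I|^2$.

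For the remaining frequencies we use 4.1. A core at an index counted there contributes to $|\hat\sigma(\xi)|^2$ a factor of at most

$$1-2a^2(1-\cos2\pi\xi d\lambda^k)\le1-16a^2\gamma^2 .$$

All but $8\varepsilon_0n$ of these indices are possible positions in clean blocks. Since the blocks are treated independently,

$$\mathbf E'|\hat\sigma(\xi)|^2\le\exp\Big(-\frac uQ\cdot16a^2\gamma^2\cdot\frac{c_0n}2\Big)\le e^{-2c\mu}.$$

Thus 4.6 is at most $C(e^{-2c\mu}+\lambda^{n/5})|I|$, and 4.5 gives 4.4. Q.E.D.

The redrawn sequence does not have the law of the original. The next theorem makes the cost per redrawn core as small as we please. This is useful because the gain per core, $c$, does not depend on $L$ or $Q$.

THEOREM 4.3. *Given $\eta>0$, there are $L,Q$ satisfying the first two conditions of 4.2, and an event $\Gamma_2$ of probability at least $1-\kappa$, with the following property. Let $u$ be a power of $1/2$, and let all blocks in $[1,4n]$ be eligible. There is an event $J$ with $P(J\mid W,\zeta)\ge1/2$ on $\Gamma_2$ such that*

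$$\mathbf E(f(W);J)\le e^{8\eta\mu}\,\mathbf Ef(\widetilde W) \tag{4.7}$$

*for every nonnegative $f$ depending on $\mathcal B$, the labels and positions, and the records with positive indices.*

PROOF. Let $\pi_{b,u}$ be the conditional law of the records in core $b$, given the following: $Z$, all labels and positions, the values of $V$ on all cores, and all records except those in core $b$ and in the cores $b'<b$ with $U_{b'}\le u$. Put

$$\Lambda_b=\sup_u\log^+(\pi_{b,u}/\pi_{k_b}^L),$$

where both laws are evaluated at the actual word.

The conditioning decreases as $u$ increases. Apart from independent variables, it lies between the shifts of $\mathcal N_L$ and $\mathcal N_\infty$. By Doob's inequality, $\sup_u\max_w|\pi_{b,u}(w)-\pi^L_{k_b}(w)|$ therefore tends to zero in $L^2$ as $L\to\infty$, uniformly in $Q$. Moreover $\Lambda_b\le-\log\pi^L_{k_b}$, and the actual word has $\pi^L_{k_b}<x$ with probability at most $|\mathcal W|^\ell x$. Hence $\mathbf E\Lambda_b\to0$. Choose $L,Q$ so that $\mathbf E\Lambda_b\le\kappa\eta$.

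The sequence $\mathbf E(\Lambda_b\mid W)$ is stationary in $b$. By the maximal ergodic theorem, all its averages over initial segments are at most $\eta$ on an event $\Gamma_2$ of probability at least $1-\kappa$. Since $\Lambda_b$ does not involve $U_b$, the sum of $\Lambda_b$ over the active blocks has conditional mean at most $4\eta\mu$ on $\Gamma_2$. Let $J$ be the event that this sum is at most $8\eta\mu$.

Now condition on $\mathcal H$, but withhold the records, apart from $Z$ and $V$, in the cores with $b\le0$ and $U_b\le u$. Reveal the active cores in decreasing order of $b$. Their actual values have joint conditional probability $\prod\pi_{b,u}$. On $J$ this is at most $e^{8\eta\mu}\prod\pi^L_{k_b}$, and 4.7 follows. Q.E.D.

We apply this theorem with $\eta=c/832$, and denote the resulting lengths by $L_0,Q_0$.

## 5. General Theorems

We begin with sets that are exponentially thin. The comparison with independent typical words follows Jordan and Rapaport [9]. Call $R$ *$\varepsilon$-sparse* if $|R\cap[1,x]|\le\varepsilon x$ for all $x$. Since $h>\chi$, we may fix $t\in(0,\varepsilon_0/16]$ with

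$$(1+t|\mathcal W|^{Q_0})^{1/Q_0}e^{-h}<\lambda. \tag{5.1}$$

THEOREM 5.1. *Given $\varepsilon_1>0$, for every sufficiently small $\varepsilon_2>0$ there is an event $\Gamma_3$ of probability at least $1-\kappa$ with the following property. Let $\Gamma\subset\Gamma_3$, let $R_0$ be $\varepsilon_2$-sparse, and let $R_1$ be a union of $Q_0$-blocks, selected independently from a finite collection with probabilities at most $t$. Then, for large $n$ and $K\ge\varepsilon_1n$,*

$$\mathbf E\,T(n,K,R_0\cup R_1)\le Ce^{-K/4}.$$

PROOF. Let $m$ be a large multiple of $Q_0$. Call a word of $m$ records *typical* if its probability, that of its $Z$-word, and that of its $(\omega,Z)$-word are each within a factor $e^{\varepsilon_2m}$ of the value given by the corresponding entropy rate. Define a law $\varpi$ on words as a mixture: the uniform law has weight $|\mathcal W|^{-m}$, and the true law conditioned on typicality has the remaining weight.

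Let $N$ be the largest multiple of $m$ not exceeding $n$, and write $W_1^N=(W_1,\dots,W_N)$. There is an event $\Gamma_3$ of probability at least $1-\kappa$ on which, for all $n$ beyond a fixed bound,

$$P(W_1^N\mid Z,(W_k)_{k>N})\le e^{\varepsilon_2n}P(W_1^N\mid Z_1^N),\qquad
P(W_1^N)\le e^{C_*\varepsilon_2n}\varpi^{\otimes N/m}(W_1^N). \tag{5.2}$$

Here and below $C_*$ denotes constants depending only on $|\mathcal W|$ and $\lambda$. The first inequality holds because both conditional probabilities have exponential rate $h(W)-h(Z)$. For the second, use the Shannon–McMillan–Breiman theorem, together with the maximal ergodic theorem to keep the proportion of atypical words below $\varepsilon_2$.

Fix $R_1$, $\mathcal B$ and the records beyond $N$. Take the union of a given thin set over all possible records in $R_0\cap[1,N]$. By the first inequality of 5.2 we may replace the conditioning by $Z_1^N$, choosing for each value of $Z_1^N$ the most favorable value of the remaining conditions. By the second,

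$$T(n,K,R_0\cup R_1)\le e^{C_*\varepsilon_2n}\sup_{S'}\varpi^{\otimes N/m}\Big(\sum_{k\le N}\lambda^k\omega_k\in S'\Big). \tag{5.3}$$

The set $S'$ depends only on the *data*, by which we mean $R_1$, $Z_1^N$, and the records in $R_1\cap[1,N]$. It consists of at most $Ce^{-K}\lambda^{-n}|\mathcal W|^{\varepsilon_2n}$ $n$-cells. We may enlarge $R_1$ so that each block in $[1,N]$ has probability exactly $t$.

Under $\varpi^{\otimes N/m}$, draw two sequences independently given the data. The difference of their $\omega$-sequences consists of independent, identically distributed $m$-words. Any one difference word has probability at most

$$(1+t|\mathcal W|^{Q_0})^{m/Q_0}\sum_z\max_v\varpi(Z=z,\omega=v)
\le3(1+t|\mathcal W|^{Q_0})^{m/Q_0}e^{-m(h-2\varepsilon_2)}.$$

By 5.1 this is at most $\lambda^m$ when $\varepsilon_2$ is small and $m$ is large. Theorem 3.3 shows that the two sums fall in the same $n$-cell with probability at most $C\lambda^{(1-\varepsilon_2)n}$. By the Cauchy–Schwarz inequality, the expectation of 5.3 is at most $Ce^{C_*\varepsilon_2n-K/2}$. Take $C_*\varepsilon_2\le\varepsilon_1/4$. Q.E.D.

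The central step is to remove the restriction $K\ge\varepsilon_1n$. From now on $\Gamma=\Gamma_1\cap\Gamma_2\cap\Gamma_3$.

THEOREM 5.2. *If $\varepsilon_1$ and then $\varepsilon_2$ are chosen small enough, then*

$$T(n,K,R_0)\le Ce^{-K/4}$$

*for all large $n$, all $K\ge1$, and all $\varepsilon_2$-sparse $R_0$.*

PROOF. Suppose that $K<\varepsilon_1n$ and that $R$ satisfies the hypothesis of Theorem 4.2. Redraw with $L_0,Q_0$, choosing for $u$ the power of $1/2$ with

$$26K/c\le\mu<52K/c.$$

Let $S$ be as in Definition 4.1, and apply Theorem 4.2 to $\psi=1_S-M_{n/2}1_S$. By Theorem 4.3,

$$P(\Gamma,X\in S)\le2P(J,\ X\in S,\ |\Phi|\le e^{-K})+2P(\Gamma,\ |\Phi|>e^{-K}).$$

Redrawing does not change $\Phi$, and $P(\widetilde X\in S[\widetilde W]\mid\mathcal H)\le\Phi+e^{-K}$. By 4.7 the first term is therefore at most $4e^{8\eta\mu-K}\le4e^{-K/2}$.

For the second term use 4.3 and 4.4 with $8K$ in place of $K$. If $\varepsilon_1\le\chi/260$, the part outside $F$ is at most $Ce^{25K}e^{-26K}$. Hence

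$$T(n,K,R)\le Ce^{-K/2}+2\sum_{n'\in\{n/2,n,2n\}}\mathbf E\,T(n',8K,R\cup R^*). \tag{5.4}$$

Iterate 5.4, starting from $R_0$ and using fresh labels each time. Stop along each branch as soon as $K\ge\varepsilon_1n$. The ratio $K/n$ grows at least fourfold at each step, so every branch stops. Three points must be checked.

First, the scales remain large. If a scale $n'$ is processed at depth $i$, then $n'\ge8^i$ and $n'\ge2^{-i}n$, so that $n'\ge n^{3/4}$.

Second, the values of $u$ along a branch add up to at most $70Q_0\varepsilon_1/c$, which we make less than $t$. Thus the current set always has the form $R_0\cup R_1$ of Theorem 5.1.

Third, take $\varepsilon_2\le\varepsilon_0/(8Q_0)$. By the binomial tail bound, the hypothesis of Theorem 4.2 fails at scale $n'$ with probability at most $e^{-c_1n'}$, where $c_1>0$ depends only on $\varepsilon_0$ and $Q_0$. If $\varepsilon_1\le c_1$, this is absorbed in the first term of 5.4.

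Apply Theorem 5.1 at the ends of the branches. The total is at most

$$C\sum_{i\ge0}6^ie^{-8^iK/4}\le Ce^{-K/4}.$$

Q.E.D.

So far Definition 2.2(ii) has not been used. Theorem 5.2 now permits us to work with only about $\log\log n$ cores. They can be placed so far apart that redrawing hardly changes the law of the experiment.

Let $\mathcal F_N=\sigma(\mathcal B,W_1,\dots,W_N)$. Let $G_N$ be the event that $P(\Gamma\mid\mathcal F_{N'})\ge1/2$ for all $N'\le N$. These events decrease, and by Doob's inequality their intersection $G$ has probability at least $1-6\kappa$. For $n=2^j$ put

$$\nu_j=P(G_{n/4},\,X\in\cdot\mid\mathcal B),\qquad
D_j=\mathbf E\int\Big(\sqrt{M_n\nu_j}-\sqrt{M_{n/2}\nu_j}\Big)^2dx .$$

THEOREM 5.3. $\sum_jD_j<\infty$.

PROOF. Let the blocks in $[n/3,4n]$ be eligible, and take $u=\varepsilon_2/100$. Choose $Q$ so that

$$26c^{-1}\log j\le\mu\le52c^{-1}\log j,$$

and put $L=\lfloor\varepsilon_0Q/3\rfloor$. Then $L\ge n/(C\log j)$. Define $\tilde\nu_j$ like $\nu_j$, with $\widetilde X$ in place of $X$. Note that $G_{n/4}$ is unaffected by the redrawing.

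For a suitable $\mathcal B$-measurable $\psi$ as in Theorem 4.2, with $R$ empty,

$$\mathbf E\|M_n\tilde\nu_j-M_{n/2}\tilde\nu_j\|_1=2\mathbf E(\Phi;G_{n/4}).$$

Because of $\zeta$, omitting the terms beyond $4n$ changes the $n$-cell of $X$ or $\widetilde X$ with probability $O(\lambda^{3n})$. Thus, up to an error of that size in the mean, $\Phi$ depends only on $\mathcal F_{4n}$ and the labels and positions. It follows that

$$\mathbf E(|\Phi|;G_{n/4})\le P(G_{n/4}\setminus G_{4n})+2\mathbf E(|\Phi|;\Gamma)+C\lambda^{3n}.$$

The set $R^*$ is $\varepsilon_2$-sparse unless more than $33\mu$ blocks are active, and this has probability at most $e^{-\mu}$. Theorems 4.2 and 5.2, with $K=8\log j$, now give $\mathbf E(|\Phi|;\Gamma)\le Cj^{-2}$.

Next compare the laws of $W_1^{4n}$ and $\widetilde W_1^{4n}$, given $\mathcal B$ and the labels and positions. Their mean relative entropy is $\rho(L)$ for each active core, less the joint entropy of these cores given their values of $V$ and the remaining records. By the chain rule, this joint entropy is at least $\rho(4n)$ for each core. So the mean relative entropy is at most $4\mu[\rho(L)-\rho(4n)]$.

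The squared Hellinger distance is bounded both by the relative entropy and by the $L^1$ distance, and it does not increase under averaging. By the triangle inequality,

$$D_j\le C\big\{[\rho(L)-\rho(4n)]\log j+P(G_{n/4}\setminus G_{4n})+j^{-2}\big\}.$$

The last two terms are summable. For the first, put $r_i=\rho(2^i)-\rho(\infty)$, so that $r_i=O((\log i)^{-2})$. The difference $r_i-r_{i+1}$ enters for $O(\log\log i)$ values of $j$, each time with weight $O(\log i)$. Summation by parts bounds the total by

$$C+C\sum_{i\ge3}\frac{r_i\log\log i}{i}<\infty .$$

Q.E.D.

The last step is the usual argument for absolute continuity along a filtration [10].

PROOF OF THEOREM 2.3. Let $\mathcal G_j$ be generated by $\mathcal B$, the $n/2$-cell of $X$, and the events $G_N$ with $N\le n/4$. On $G_{n/4}$ let $f_j$ be the value of $M_n\nu_j/M_{n/2}\nu_j$ at $X$, and elsewhere let $f_j=1$.

The variable $y_j=1-f_j^{-1/2}$ is $\mathcal G_{j+1}$-measurable. Averaging over the $n$-cells within an $n/2$-cell gives

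$$\mathbf E|\mathbf E(y_j\mid\mathcal G_j)|=D_j/2,\qquad \mathbf Ey_j^2\le D_j .$$

Thus $\sum y_j$ and $\sum y_j^2$ converge almost surely. The partial products of the $f_j$, taken from a fixed $j_0$ on, are therefore almost surely bounded.

Let $B$ be a $\mathcal B$-measurable union of $2^N$-cells. Conditioning successively on $\mathcal G_N,\dots,\mathcal G_{j_0}$ gives

$$\mathbf E\Big(1_B(X)\prod_{j=j_0}^Nf_j^{-1};\,G\Big)\le C\,\mathbf E|B|,$$

with $C$ independent of $N$. So on the part of $G$ where the partial products stay below a given bound, $X$ has a bounded conditional density. The singular part of its conditional law consequently has mean mass at most $6\kappa$, and $\kappa$ was arbitrary. Q.E.D.

## 6. Schedules of Long Memory

We now count trials forward. Suppose a schedule is specified by probabilities $g(w\mid\text{past records})$. Let $v_n$ be the greatest change in any of them between two pasts that agree on their last $n$ trials.

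THEOREM 6.1. *The conclusion of Theorem 2.3 holds for $\theta\notin\Theta$ in every stationary experiment with $h>\chi$ of either of the following kinds.*

(a) *The probabilities $g$ are bounded away from zero, and $\sum_{n\ge L}v_n^2=O((\log\log L)^{-2})$. In particular, $v_n=O(n^{-1/2}/\log n)$ suffices.*

(b) *$Z$ is constant, and $\omega$ is obtained from an arbitrary stationary ergodic binary sequence by reversing each term independently with a fixed probability in $(0,1)$.*

PROOF. In (b) let the record contain both the intended and the actual event. Take $\ell=1$, and let $V$ be the intended event. Then $\rho$ is a positive constant.

In (a) take $\ell=1$ and $V$ constant. If two pasts agree on their last $n$ trials, the relative entropy of the corresponding laws of the next record is at most $Cv_n^2$. Given the past, the laws of the future following different values of $W_0$ thus have finite relative entropy in both directions. Hence every value of $W_0$ has positive probability given all the other records. Since $h>0$, Definition 2.2(i) follows.

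The difference $\rho(L)-\rho(\infty)$ is at most the mutual information between $W_0$ and the records at distance greater than $L$, given the nearer ones. The remote past contributes at most its information about $W_0,\dots,W_L$ given $W_{-L},\dots,W_{-1}$. By the chain rule this is at most $C\sum_{n\ge L}v_n^2$. Given the whole past, each successive $W_n$ with $n>L$ contributes at most $Cv_{n-1}^2$. This proves Definition 2.2(ii). Q.E.D.

The exponent $1/2$ is known to be critical for uniqueness of the stationary law ([3], [8]). We show that it is also critical for the entropy criterion.

THEOREM 6.2. *Let $\theta\notin\Theta$ and $0<\eta<1/2$. There is a schedule on two reinforcing events, with all probabilities within $\eta$ of $1/2$ and with*

$$v_n=O(n^{-1/2}\log^3n),$$

*for which $p$ is singular under every stationary law.*

Since $g$ is continuous, stationary ergodic laws exist. If $\theta<1/2$ and $\eta$ is small, all of them have $h>\chi$.

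PROOF. Write $\sigma_t=2\omega_t-1$ and $x=\sum_{k\ge0}\lambda^k\sigma_{-k}$, an affine function of the response probability. Starting with fair coin tossing, we perturb the schedule repeatedly.

At a given stage the schedule has finite memory, has positive probabilities, and is symmetric under reversal of all signs. Let $\mathbf E_t$ be its conditional expectation given the trials through $t$, and put $b_t=\mathbf E_{t-1}\sigma_t$. By symmetry and ergodicity, $\mathbf E_t\sigma_{t+k}$ decreases exponentially in $k$, uniformly in the past. Constants below may depend on this schedule, but not on the large integer $m$.

We first find $\xi\in[1,\exp(3m\log^3m)]$ such that

$$\|\xi+1/4\|\le m^{-2},\qquad\|\xi\lambda^k\|\le m^{-2}\quad(0<|k|\le m). \tag{6.1}$$

As in the classical proof of Kronecker's theorem, consider

$$\prod_{|k|\le m}\cos^{2m^6}\pi(\xi\lambda^k+e_k),$$

where $e_0=1/4$ and the other $e_k$ are zero. Its constant term is at least $e^{-Cm\log m}$, and the moduli of its coefficients add up to $1$. By Theorem 3.1(b), its other frequencies have modulus at least $\exp(-2m\log^32m)$. Its average over the stated interval is therefore at least half the constant term. Where 6.1 fails, the product is at most $e^{-m^2}$. So 6.1 has a solution.

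Take $n=\lceil Cm\log^3m\rceil$, with $C$ large, and put

$$a_t=\sin\Big(2\pi\xi\sum_{m<k\le n}\lambda^k\sigma_{t-k}\Big).$$

The numbers $a_{1-m},\dots,a_0$ are determined before trial $1-m$. By 6.1,

$$\begin{aligned}
S_1(x)&=\sum_{k=0}^{m-1}\cos2\pi\xi\lambda^{-k}x=\sum_{t=1-m}^0a_t\sigma_t+O(1),\\
S_2(x)&=\sum_{k=0}^{m-1}\cos4\pi\xi\lambda^{-k}x=\sum_{t=1-m}^0(2a_t^2-1)+O(1).
\end{aligned} \tag{6.2}$$

The frequencies grow geometrically, so both sums have squared $L^2$ norm $O(m)$ on $[-1/\theta,1/\theta]$. Let $B$ be the subset of this interval where one of them exceeds $(m\log m)^{1/2}$ in modulus. Then $|B|=O(1/\log m)$. We shall drive $x$ into $B$.

We use the standard martingale approximation. Put $u_t=\sum_{k=1}^ma_{t+k}\mathbf E_t\sigma_{t+k}$. These variables are uniformly bounded, and

$$a_t\sigma_t+u_t-u_{t-1}=a_t'(\sigma_t-b_t)+O(e^{-m/C}), \tag{6.3}$$

where $a_t'$ is a bounded odd function of the preceding $n$ signs. Define the new schedule by giving $\sigma_t$ the conditional mean

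$$b_t+\delta a_t',\qquad\delta=m^{-1/2}\log m.$$

It is again symmetric and of finite memory. Under it, 6.3 gives

$$S_1(x)=\delta\sum_{t=1-m}^0a_t'^2+O_P(\sqrt m), \tag{6.4}$$

uniformly in the earlier past.

To bound the sum from below, take $m$ divisible by a fixed integer $N$, and divide the $m$ trials into stretches of length $N$. Under the old schedule, the variance of $\sum a_t\sigma_t$ over a stretch, given its past, is at least $c_2\sum a_t^2$, with $c_2>0$ independent of $N$. To see this, condition on all signs outside one residue class, the modulus exceeding the old memory. The remaining signs are independent, with variances bounded below, and we may choose the most favorable class.

By 6.3, the conditional mean of $\sum a_t'^2$ over the stretch is then at least $\frac12c_2\sum a_t^2-C$. Passing to the new schedule changes this mean by $O(\delta N^2)$. Choose $N$ large, and then $m$. The actual total differs from the sum of these conditional means by $O_P(\sqrt m)$. So, with probability tending to one, either $\sum a_t^2<m/4$ or $\sum a_t'^2\ge c_2m/16$. In the first case $S_2(x)\le-m/3$, and in the second 6.4 applies. Hence $P(x\in B)\to1$, uniformly in the earlier past.

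At stage $s$ choose $m_s$, with corresponding $n_s$ and $B_s$, so large that $|B_s|$ and the probability of missing $B_s$ are at most $2^{-s}$. The change in the probabilities is $O(\delta)=o(n_s^{-1/2}\log^3n_s)$, so we may also keep it below

$$2^{-s}\min(\eta,\ 1/m_{s-1},\ n_s^{-1/2}\log^3n_s).$$

The schedules converge to one with the required bound on $v_n$. The changes after stage $s$ alter the law of $m_s$ consecutive trials by $O(2^{-s})$. Thus $P(x\in B_s)\to1$ under every stationary law of the limit, while $|B_s|\to0$. Q.E.D.

## 7. Applications to Contingent Reinforcement and to Interactions

We conclude with two schedules considered in [5]. In both we take the record to consist of the reinforcing events alone. The probabilities $g$ will be bounded below and $v_n$ will decrease exponentially. The stationary law is then unique and is approached from every initial state ([6], [12]).

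In the simple contingent case with lag $\nu$, response $A_j$ is followed $\nu$ trials later by event $E_k$ with probability $\pi_{jk}$.

THEOREM 7.1. *Suppose that $r\ge2$, that every trial is reinforced, and that $\pi_{jk}\ge a>0$ for $1\le j,k\le r$. For every lag and every $\theta\notin\Theta$, the asymptotic probability of a given response has a density if $h>\chi$ and is singular if $h<\chi$. In particular, it has a density if*

$$1-\theta>a^a(1-a)^{1-a}.$$

PROOF. The response on trial $n-\nu$ influences no reinforcing event before trial $n$. Given the earlier reinforcing events, $E_k$ therefore has probability $\sum_jp_{j,n-\nu}\pi_{jk}$. This lies in $[a,1-a]$, and $v_n=O(\lambda^n)$. Theorem 6.1(a) applies, and $h\ge-a\log a-(1-a)\log(1-a)$. Q.E.D.

For two responses and no lag, this carries the criterion of [1] to the whole range of $\theta$, with one exceptional set for all the $\pi_{jk}$.

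Now let several subjects interact. Subject $j$ has $r_j\ge2$ responses and parameter $\theta_j$, and receives one of the events $E_1,\dots,E_{r_j}$ on every trial. Given the past, the subjects respond independently. The joint law of their reinforcing events is a fixed function of their current responses.

THEOREM 7.2. *Suppose every combination of reinforcing events has positive probability after every combination of responses. There is $\theta_0>0$, depending on the game, such that if all $\theta_j$ lie in $(0,\theta_0)\setminus\Theta$, then the asymptotic response probabilities of all the subjects have a joint density on the product of their simplexes.*

PROOF. The law $g$ of the next record is a polynomial in the vector $\mathbf p$ of all response probabilities. It is bounded below independently of the $\theta_j$.

List the coordinates of $\mathbf p$, omitting one for each subject. For a given coordinate let $\omega$ be its indicator of reinforcement, and let $Z$ consist of the indicators for the earlier coordinates. The sequence $Z$ determines those coordinates. By Theorem 6.1(a) and induction along the list, it suffices to show that $h$ stays bounded away from zero as $\max\theta_j\to0$.

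Clearly $h(\omega,Z)\ge H(\omega_0,Z_0\mid\text{past records})$. To bound $h(Z)$, partition the range of $\mathbf p$ into $N_0$ pieces on each of which $g$ varies by at most $\varepsilon$. During $N$ trials, $\mathbf p$ moves by $O(N\max\theta_j)$. Describe $Z_1,\dots,Z_N$ by naming the initial piece and then using the law of $Z$ at one point of that piece. We obtain

$$h(Z)\le H(Z_0\mid\text{past records})+\frac{\log N_0}{N}+C(\varepsilon+N\max\theta_j).$$

Choose $\varepsilon$ small, then $N$ large, and then the $\theta_j$ small. It follows that

$$h\ge H(\omega_0\mid Z_0,\text{past records})-o(1).$$

The conditional entropy on the right is bounded away from zero, because $g$ is bounded below and both values of $\omega$ are compatible with $Z=(0,\dots,0)$. Q.E.D.

Thus in a two-person game of this kind, with two responses for each subject, slow learners with nonexceptional parameters have response probabilities that lie on no curve, nor on any other set of area zero, with positive probability. The linear relation found in [5] constrains only their means. For the general asymptotic theory of such chains, see [13] and [14].
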